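# The Price of a Short Pilot in Distributed Optimal Subsampling for Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal subsampling probabilities for distributed linear regression depend on the pooled least squares fit, which no site can compute alone. The cost of this dependence is determined for independent sampling with inverse probability weights, in the worst case over all data sets with $p$ coefficients and at least two sites. Without a pilot, the smallest guaranteed inflation of the L-optimality criterion is exactly $p+1$. For A-optimality and at least three sites it is exactly $p(p+3)/2$. If each site may receive $b\ge1$ bits, the smallest guaranteed expected relative excess in the L-optimality criterion is $(p/b+b/p)\,4^{-b/p}$, up to absolute constants, for all $p$ and $b$. The lower bounds allow the central unit to see all the data. For $p\ge2$, the usual truncated plug-in probabilities have unbounded worst-case inflation for every finite $b$.

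*Keywords:* Distributed subsampling, Lewis weights, Minimax lower bound, Optimal subsampling, Pilot estimator

## 1. Introduction

When a data set is too large to move or to inspect, a weighted subsample can be analyzed in its place, and much work has gone into choosing the sampling probabilities. For example, Ma et al. (2015) analyzed leverage-based sampling. Wang et al. (2018) derived A- and L-optimal probabilities for logistic regression. Zhang & Wang (2021) treated linear regression with data stored at $K$ sites, and found the optimal probabilities and allocation sizes. Zuo et al. (2021) and Yu et al. (2022) developed distributed versions for logistic regression and quasi-likelihood estimation.

The optimal probabilities involve the full data estimator, so a pilot estimate is used in practice. Pilot size and pooling are studied in the preprint arXiv:2612.11341. Dong et al. (2026) considered pilots that represent rare binary features poorly, and proposed a design that needs no pilot. In the algorithm of Zhang & Wang (2021) the pilot has a further role. It is the only route by which the other sites influence the probabilities at a given site. Their conclusion that distribution causes no loss of efficiency is a limit in which the pilot becomes exact. A locally computed pilot is no substitute when the sites differ, as the yearly files of their airline example may.

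We ask how close any method can come to their optimum when a site learns only $b$ bits about the others. All results concern the worst case over data sets, and the variance criteria of independent, inverse-probability-weighted sampling. First, we find the exact loss when $b=0$. It is $p+1$ for the criterion of Zhang & Wang (2021) when $K\ge2$, and $p(p+3)/2$ for A-optimality when $K\ge3$. Second, for $p\ge2$ we show that no choice of $b$-bit pilot and truncation level gives their plug-in rule a finite guarantee. Third, and mainly, we determine the best guarantee for their criterion for every $b$, up to absolute constants in the excess.

The closest earlier results concern a single sampling distribution. Langberg & Schulman (2010) bounded the variance of importance sampling over a family of integrands by its total sensitivity. Our upper bounds for $b=0$ are of this type and follow directly from a theorem of Lewis (1978); see also Cohen & Peng (2015). What we add for $b=0$ is that they are exact among all distributed rules.

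For $b\ge1$ we know of no earlier sharp result, and the standard tools fall short at both ends. For small $b$, one could approximate the residual vector in a Euclidean norm, as in the entropy estimates of Bourgain et al. (1989). This loses a logarithm even for $\ell_1^p$ (Schütt, 1984). For large $b$, a direct net argument gives the decay $2^{-b/p}$ instead of $4^{-b/p}$. Our proofs borrow the Gaussian shift argument used for the dual Sudakov inequality (Ledoux & Talagrand, 1991). They also use the principle of high-rate quantization that codewords should have density proportional to the square root of a determinant (Gardner & Rao, 1995).

Section 2 defines the problem and solves the case without a pilot. Section 3 treats $b$-bit pilots. Section 4 discusses open questions, and the Appendix contains the proofs.

## 2. Distributed Subsampling without a Pilot

Site $k$ holds $(Y_{ik},\mathbf X_{ik})$, $i=1,\dots,n_k$, where $\mathbf X_{ik}\in\mathbb R^p$ has first component 1. Let $n=\sum_kn_k$ and $\boldsymbol\Gamma=n^{-1}\sum_{k,i}\mathbf X_{ik}\mathbf X_{ik}^T$. Write $\hat{\boldsymbol\beta}$ for the pooled least squares estimator and $e_{ik}=Y_{ik}-\hat{\boldsymbol\beta}^T\mathbf X_{ik}$. We assume only that $\boldsymbol\Gamma$ is nonsingular and that some residual is nonzero.

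A design consists of a probability vector $(\pi_{ik})_i$ at each site and real allocation sizes $r_k\ge0$ with sum $r$. Zhang & Wang (2021) assess it through

$$\boldsymbol\Phi=\sum_{k=1}^K\frac1{n^2r_k}\sum_{i=1}^{n_k}\frac{e_{ik}^2\mathbf X_{ik}\mathbf X_{ik}^T}{\pi_{ik}},\qquad \boldsymbol\Sigma=\boldsymbol\Gamma^{-1}\boldsymbol\Phi\boldsymbol\Gamma^{-1}.\tag{2.1}$$

Throughout, $0/0=0$ and $t/0=\infty$ for $t>0$. These matrices are meaningful without a model. If the $r$ draws are assigned to sites independently with probabilities $r_k/r$, then $\boldsymbol\Phi$, when finite, is the exact covariance of the weighted subsample score at $\hat{\boldsymbol\beta}$.

The L-optimal design minimizes $\operatorname{tr}\boldsymbol\Phi$ and has $\pi_{ik}\propto|e_{ik}|\|\mathbf X_{ik}\|$. The A-optimal design minimizes $\operatorname{tr}\boldsymbol\Sigma$.

**Definition 1.** Let $b\ge0$ be an integer. In a *$b$-bit scheme*, each site forms a list of at most $2^b$ probability vectors. The list is a measurable function of the site's own data and of random numbers independent of all data. The central unit, which may inspect everything, picks one member of each list and the allocation sizes.

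This includes every protocol in which a site's probabilities depend on the other sites only through $b$ received bits, since the list can have one entry for each possible message. Define

$$\mathcal R_\Phi(b)=\inf_{b\text{-bit schemes}}\ \sup_{\text{data}}\ \frac{E\operatorname{tr}\boldsymbol\Phi}{\min_{\text{designs}}\operatorname{tr}\boldsymbol\Phi}.\tag{2.2}$$

Here $p$ and $K$ are fixed, the $n_k$ are arbitrary, and the expectation is over the scheme's random numbers. Define $\mathcal R_\Sigma(b)$ in the same way. Neither quantity depends on $r$.

Put $\mathbf m_{ik}=\|\mathbf X_{ik}\|(\mathbf X_{ik}^T,Y_{ik})^T$, and let $\mathbf Q_k(u)=\sum_i\mathbf m_{ik}\mathbf m_{ik}^T/u_i$ for a positive vector $u$.

---

**Algorithm 1** Pilot-Free Subsampling

- *Probabilities.* Site $k$ computes the $\ell_1$ Lewis weights of its vectors $\mathbf m_{ik}$, which solve $w_i^2=\mathbf m_{ik}^T\mathbf Q_k(w)^+\mathbf m_{ik}$. It sets $\pi_{ik}\propto w_i$.
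- *Allocation.* The site reports $\sum_i\mathbf X_{ik}\mathbf X_{ik}^T$, $\sum_iY_{ik}\mathbf X_{ik}$ and $\mathbf Q_k(\pi)$. The central unit forms $\mathbf v=(-\hat{\boldsymbol\beta}^T,1)^T$ and sets $r_k\propto\{\mathbf v^T\mathbf Q_k(\pi)\mathbf v\}^{1/2}$.

---

**Theorem 1.** *Let $p\ge1$.*

*(i) If $K\ge2$, then $\mathcal R_\Phi(0)=p+1$, and Algorithm 1 attains this value.*

*(ii) If $K\ge3$, then $\mathcal R_\Sigma(0)=p(p+3)/2$. This value is attained, with the best allocation, by the Lewis weights of the vectors that list the entries of $\mathbf X_{ik}\mathbf X_{ik}^T$ and $Y_{ik}\mathbf X_{ik}$.*

**Remark 1.** With $b=0$, a site can draw its sequence of sampled rows before the other data exist. The guarantee then holds for every collection of sites with which it is later pooled. The lower bounds apply in particular to every method based on a local pilot.

## 3. Optimal Subsampling with a $b$-Bit Pilot

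Given a pilot $\tilde{\boldsymbol\beta}_0$ and a truncation level $c\ge0$, Zhang & Wang (2021) use

$$\pi_{ik}\propto\max(|Y_{ik}-\tilde{\boldsymbol\beta}_0^T\mathbf X_{ik}|,c)\,\|\mathbf X_{ik}\|.\tag{3.1}$$

One might expect to obtain a good $b$-bit scheme by quantizing the pilot. This fails even if each site tailors the possible pairs $(\tilde{\boldsymbol\beta}_0,c)$ to its own data.

**Theorem 2.** *Let $p\ge2$, $K\ge2$ and $b\ge0$. For every $b$-bit scheme whose lists contain only vectors of the form (3.1), the supremum in (2.2) is infinite.*

The remedy is to let the truncation level vary from row to row. In Algorithm 2, $\mathbf m_{ik}^T\boldsymbol\xi$ is proportional to $\|\mathbf X_{ik}\|$ times the residual at a randomly guessed coefficient vector. Its standard deviation takes the place of $c\|\mathbf X_{ik}\|$.

---

**Algorithm 2** List Construction at Site $k$

**Step 1.** Start the list with the probability vector of Algorithm 1. Let $J$ be the largest integer with $6\cdot2^J\le b$, or $J=0$ if $b<6$.

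**Step 2.** For $j=1,\dots,J$, put $t=2^j$. For each $\pi$ on the list at the start of stage $j$, add $\lceil8e^t\rceil$ independent vectors $\pi'$ generated as follows.

- Draw $\boldsymbol\xi\sim N(\mathbf 0,\mathbf Q_k(\pi)^+)$.
- Set $\pi_i'\propto|\mathbf m_{ik}^T\boldsymbol\xi|+\{\mathbf m_{ik}^T\mathbf Q_k(\pi)^+\mathbf m_{ik}\}^{1/2}$.

**Step 3.** The central unit picks the member that minimizes $\mathbf v^T\mathbf Q_k(\pi)\mathbf v$, and allocates as in Algorithm 1.

---

**Theorem 3.** *There are absolute constants $0<C_-\le C_+$ such that, for all $p\ge1$, $K\ge2$ and $b\ge1$,*

$$C_-\Big(\frac pb+\frac bp\Big)4^{-b/p}\ \le\ \mathcal R_\Phi(b)-1\ \le\ C_+\Big(\frac pb+\frac bp\Big)4^{-b/p}.\tag{3.2}$$

*The upper bound is achieved by Algorithm 2 when $b/p$ is below an absolute constant, and by deterministic lists otherwise.*

**Remark 2.** For $1\le b\le p$ the loss is of order $p/b$. Thus a message with far less than one bit per coefficient already helps, while a bounded loss requires order $p$ bits. For small $\varepsilon$, the number of bits needed to guarantee a factor $1+\varepsilon$ is

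$$\frac p2\Big\{\log_2\frac1\varepsilon+\log_2\log\frac1\varepsilon+O(1)\Big\},$$

where the $O(1)$ term is bounded by an absolute constant. The iterated logarithm comes from rows whose residuals are close to zero.

**Remark 3.** The upper bounds hold for arbitrary subspaces of $\ell_1^n$ (Lemmas 2 and 3). Lewis's theorem gives one change of density under which the $L_2$ and $L_1$ norms on a $D$-dimensional subspace differ by a factor of at most $\sqrt D$. With a choice among $2^b$ suitably drawn densities, the expected factor for each vector is $O(\sqrt{1+D/b})$, with no logarithm.

## 4. Concluding Remarks

We have determined how much a site must be told in order to approach the L-optimal distributed design on every data set. The lower bounds use sites that disagree with one another. They therefore do not conflict with the limit theorem of Zhang & Wang (2021), which assumes a common linear model and a pilot of growing accuracy.

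Three questions remain. First, our lists have size exponential in $b$, and even Algorithm 1 costs more than a local least squares fit. The results describe statistical limits, and fast versions would be useful. Second, we have not determined $\mathcal R_\Sigma(b)$ for $b\ge1$. Third, Algorithm 2 is randomized, and we do not know whether deterministic lists achieve order $p/b$ for every $b\le p$.

## 5. Appendix

Below, $C,C_1,C_2,\dots$ are positive absolute constants, and $C$ may change from line to line. For a vector $f\ne0$ and nonnegative weights $u\neq0$, let

$$\rho(f,u)=\frac{(\sum_iu_i)(\sum_if_i^2/u_i)}{\|f\|_1^2}\ge1.$$

This quantity is unchanged by rescaling $f$ or $u$.

Put $f_{ik}=e_{ik}\|\mathbf X_{ik}\|$ for the criterion $\operatorname{tr}\boldsymbol\Phi$, and $f_{ik}=e_{ik}\|\boldsymbol\Gamma^{-1}\mathbf X_{ik}\|$ for $\operatorname{tr}\boldsymbol\Sigma$. Write $f_k=(f_{ik})_i$, $\rho_k=\rho(f_k,\pi_{\cdot k})$ and $\lambda_k=\|f_k\|_1/\sum_l\|f_l\|_1$, omitting sites with $f_k=0$. The criterion equals $n^{-2}\sum_k\rho_k\|f_k\|_1^2/r_k$. By the Cauchy–Schwarz inequality, the best allocation is $r_k\propto\sqrt{\rho_k}\|f_k\|_1$. Its ratio to the optimal design is

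$$R=\Big(\sum_k\lambda_k\sqrt{\rho_k}\Big)^2\le\sum_k\lambda_k\rho_k.\tag{A.1}$$

For $\operatorname{tr}\boldsymbol\Phi$, the vector $f_k$ lies in $\mathcal E_k=\{(\mathbf m_{ik}^T\mathbf v)_i:\mathbf v\in\mathbb R^{p+1}\}$. This space is known to site $k$ and has dimension at most $p+1$.

We use three published facts. In the first two, $\mathcal E\subset\mathbb R^n$ is a subspace of dimension $D$, and coordinates that vanish on all of $\mathcal E$ are discarded.

**(F1)** (Lewis, 1978.) There are $w_i>0$ and unit vectors $a_i\in\mathbb R^D$ such that $\sum_iw_ia_ia_i^T=I$ and $\mathcal E=\{(w_i\langle a_i,v\rangle)_i:v\in\mathbb R^D\}$. The $w_i$ are the Lewis weights, and $\sum_iw_i=D$.

**(F2)** (Ball, 1991.) For such $w_i$ and $a_i$, the set $\{v:\sum_iw_i|\langle a_i,v\rangle|\le1\}$ has volume at most $2^D/D!$.

**(F3)** (Borell, 1974.) If $U$ is uniform on a symmetric convex body and $\ell$ is linear, then $\{E\ell(U)^2\}^{1/2}\le CE|\ell(U)|$.

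We also use the usual volume bound. If $\mathcal K'\subset\mathcal K$ are symmetric convex bodies in $\mathbb R^p$, then $\lambda\mathcal K$ is covered by at most

$$(2\lambda+1)^p\operatorname{vol}(\mathcal K)/\operatorname{vol}(\mathcal K')\tag{A.2}$$

translates of $\mathcal K'$ with centers in $\lambda\mathcal K$.

**Lemma 1.** *Let $F_1,\dots,F_n$ be vectors such that $(F_{ij})_i\in\mathcal E$ for each coordinate $j$, and let $f=(\|F_i\|)_i\ne0$. Then $\rho(f,w)\le D$.*

**Proof.** By (F1), $F_i=w_iVa_i$ for some matrix $V$. Hence $\sum_i\|F_i\|^2/w_i=\|V\|_F^2$. Also $V=\sum_iF_ia_i^T$, so $\|V\|_F\le\sum_i\|F_i\|$. □

**Lemma 2.** *Let $b\ge1$ and $D=\dim\mathcal E_k$. Algorithm 2 gives a list of size at most $2^b$ such that $E\min_\pi\rho(f,\pi)\le C(1+D/b)$ for every nonzero $f\in\mathcal E_k$.*

**Proof.** Let $\|f\|_1=1$, fix a strictly positive probability vector $\pi$, and put $\|g\|_\pi^2=\sum_ig_i^2/\pi_i$. The vector $G=(\mathbf m_{ik}^T\boldsymbol\xi)_i$ is standard Gaussian in $(\mathcal E_k,\|\cdot\|_\pi)$. Let $s_i^2=\operatorname{Var}(G_i)>0$. Since $\sum_is_i^2/\pi_i=D$, we have $\sum_is_i\le\sqrt D$. The new weights are $u_i=s_i+|G_i|$. We claim that

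$$P\Big\{\rho(f,u)\le32+64\sqrt{D\rho(f,\pi)/t}\Big\}\ge e^{-t}/4.\tag{A.3}$$

Put $\tau=\sqrt{t/\rho(f,\pi)}$, so that $\|\tau f\|_\pi^2=t$. Let $P'$ and $E'$ refer to the experiment in which $G$ has mean $\tau f$. Then $E'\sum_iu_i\le2\sqrt D+\tau$.

For real $\zeta$ and $\mu$ we have $|\mu|\le(1+|\zeta+\mu|)(1+|\zeta|)$. Take $\zeta$ standard normal and $\mu=\tau f_i/s_i$. This gives $E'u_i^{-1}\le2/(\tau|f_i|)$, and so $E'\sum_if_i^2/u_i\le2/\tau$.

By Markov's inequality, with $P'$-probability at least $1/2$ both sums are at most four times these bounds. The event in (A.3) then occurs. The likelihood ratio $dP'/dP$ has second moment $e^t$ under $P$. Hence $P'(A)^2\le e^tP(A)$ for every event $A$, which proves (A.3).

Let $\mu_j$ be the expected minimum of $\rho(f,\cdot)$ after stage $j$. Lemma 1 gives $\mu_0\le D$. Apply (A.3) to the best member of the list at the start of stage $j$. The probability that all vectors generated from it fail is at most $e^{-2}<1/4$, and that member itself stays on the list. Jensen's inequality and the inequality $64\sqrt{xy}\le2^{13}x+y/8$ yield

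$$\mu_j\le32+64\sqrt{D2^{-j}\mu_{j-1}}+\tfrac14\mu_{j-1}\le32+2^{13}D2^{-j}+\tfrac38\mu_{j-1}.$$

By induction, $\mu_j\le2^{15}(1+D2^{-j})$. Since $2^J\ge b/12$, the stated bound follows.

Finally, $1+\lceil8e^t\rceil\le8^t$ for $t\ge2$. So if $J\ge1$, the list has at most $8^{2+4+\dots+2^J}\le2^{6\cdot2^J}\le2^b$ members. If $J=0$, it has one. □

**Lemma 3.** *Let $\dim\mathcal E\le p+1$, $0<\varepsilon\le1$ and $L=\log(e/\varepsilon)$. There is a list of at most $(C_1L/\varepsilon)^{p/2}$ weight vectors such that every nonzero $f\in\mathcal E$ has $\rho(f,u)\le1+C\varepsilon$ for some member $u$.*

**Proof.** We may assume $\dim\mathcal E=p+1$. Otherwise we append free coordinates and delete them from the weights at the end, which can only decrease $\rho$.

*Step 1: reduction to a slice.* Take a $1/2$-net of the $\ell_1$ unit sphere of $\mathcal E$ with at most $5^{p+1}$ points. For a net point $f^*$, put $\ell(f)=\sum_i\operatorname{sign}(f_i^*)f_i$ and

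$$T=\{g\in\mathcal E:\ell(g)=0\},\qquad\mathcal C=\{f\in f^*+T:\|f\|_1\le2\}.$$

If $\|f\|_1=1$ and $\|f-f^*\|_1\le1/2$, then $\ell(f)\ge1/2$ and $f/\ell(f)\in\mathcal C$. It therefore suffices to construct a list for one set $\mathcal C$. Note that $\dim T=p$ and that $\|f\|_1\ge1$ on $\mathcal C$.

*Step 2: local convex bodies.* For $f,g\in\mathbb R^n$, define

$$H_f(g)=\sum_i\frac{g_i^2}{|f_i|+|g_i|},\qquad\mathcal K_f=\{g\in T:H_f(g)\le\varepsilon\}.$$

Each summand is even and convex in $g_i$, and $H_f(\lambda g)\le\lambda^2H_f(g)$ for $\lambda\ge1$. Hence $H_f(g+g')\le2H_f(g)+2H_f(g')$. We also have

$$H_f(g)\le\|g\|_1,\qquad\|g\|_1^2\le H_f(g)(\|f\|_1+\|g\|_1).$$

So $\mathcal K_f$ is a symmetric convex body in $T$, and $\|g\|_1\le2$ on $\mathcal K_f$ when $f\in\mathcal C$.

A change of base point is controlled by

$$H_{f+g}(g')\le2H_f(g')+6H_f(g).\tag{A.4}$$

To verify this, consider one coordinate. If $|g|\le|f|/2$, then $|f+g|\ge|f|/2$, and the first term suffices. Otherwise bound the left side by $|g'|$. If $|g'|\ge|f|$, then $|g'|\le2H_f(g')$. If $|g'|<|f|$, then $|g'|<2|g|\le6H_f(g)$.

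Suppose $g\in\mathcal K_f$ and $f'=f+g$. By (A.4), $H_{f'}(g)\le8\varepsilon$. Applying (A.4) again at base point $f'$ gives $H_f(g')\le50\varepsilon$ for all $g'\in\mathcal K_{f'}$. By convexity $\mathcal K_{f'}\subset50\mathcal K_f$, and therefore

$$\int_{f+\mathcal K_f}\frac{df'}{\operatorname{vol}\mathcal K_{f'}}\ge50^{-p}.\tag{A.5}$$

*Step 3: a volume estimate.* Let $B$ be the $\ell_1$ unit ball of $T$. We show that

$$\int_{f^*+5B}\frac{df}{\operatorname{vol}\mathcal K_f}\le(CL/\varepsilon)^{p/2}.\tag{A.6}$$

Apply (F1) to $T$, and measure volume in the resulting coordinates $v\in\mathbb R^p$. Coordinates that vanish on $T$ do not affect $\mathcal K_f$ and are ignored in this step. Let $B_0$ be the Euclidean ball of radius $p^{-1/2}$, and let $\omega_p$ be the volume of the Euclidean unit ball. Then $B_0\subset B$ by the Cauchy–Schwarz inequality. Since $\omega_p\ge(2/\sqrt p)^p$, we have $(2/p)^p\le\operatorname{vol}B_0\le\omega_p^2$. By (F2) and (A.2), at most $(11e)^p$ translates of $B_0$ cover $f^*+5B$.

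On one translate, write $f_i=w_i(\langle a_i,v\rangle+\alpha_i)$ with $v\in B_0$. Put $\eta_i=\varepsilon w_i/p$, so that $\sum_i\eta_i=\varepsilon$. Separating the cases $|g_i|\ge\eta_i$ and $|g_i|<\eta_i$ gives

$$H_f(g)\le\varepsilon+\sum_i\frac{g_i^2}{|f_i|+\eta_i}.$$

If the last sum is at most $\varepsilon$, then $g/2\in\mathcal K_f$. Consequently

$$\operatorname{vol}\mathcal K_f\ge\frac{\omega_p(\varepsilon/4)^{p/2}}{\sqrt{\det M(v)}},\qquad M(v)=\sum_i\frac{w_ia_ia_i^T}{|\langle a_i,v\rangle+\alpha_i|+\varepsilon/p}.\tag{A.7}$$

For a set $S$ of $p$ indices, let $\Delta_S=|\det(a_i)_{i\in S}|\le1$. The Cauchy–Binet formula gives

$$\det M(v)=\sum_S\Delta_S^2\prod_{i\in S}\frac{w_i}{|\langle a_i,v\rangle+\alpha_i|+\varepsilon/p}.$$

Fix $S$ with $\Delta_S>0$ and substitute $z=pv$. Since $\|z\|^2\le p$ on $B_0$,

$$\int_{B_0}\prod_{i\in S}\frac{1}{|\langle a_i,v\rangle+\alpha_i|+\varepsilon/p}\,dv\le e^p\int_{\mathbb R^p}\frac{e^{-\|z\|^2}\,dz}{\prod_{i\in S}(|\langle a_i,z\rangle+p\alpha_i|+\varepsilon)}.\tag{A.8}$$

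In Gram–Schmidt coordinates for $(a_i)_{i\in S}$, the $j$th linear form equals $d_jz_j$ plus a function of $z_1,\dots,z_{j-1}$. Here $0<d_j\le1$ and $\prod_jd_j=\Delta_S$. For any real $\alpha$ and $0<d\le1$, splitting according to whether $|dx+\alpha|\le1$ gives

$$\int_{\mathbb R}\frac{e^{-x^2}}{|dx+\alpha|+\varepsilon}\,\mathrm dx\le\frac2d\log(1+1/\varepsilon)+\sqrt\pi\le\frac{4L}d.$$

Integrating $z_p,\dots,z_1$ in that order bounds (A.8) by $(4eL)^p/\Delta_S$. Thus

$$\int_{B_0}\det M(v)\,dv\le(4eL)^p\sum_S\prod_{i\in S}w_i\le(4eL)^p\frac{p^p}{p!}\le(4e^2L)^p.$$

By the Cauchy–Schwarz inequality, $\int_{B_0}\sqrt{\det M(v)}\,dv\le\omega_p(4e^2L)^{p/2}$. Combining this with (A.7) and summing over the translates proves (A.6).

*Step 4: covering the slice.* Choose a maximal family $f^1,\dots,f^N\in\mathcal C$ for which the sets $f^j+\mathcal K_{f^j}$ are disjoint. These sets lie in $f^*+5B$, so (A.5) and (A.6) give $N\le(CL/\varepsilon)^{p/2}$.

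For $f\in\mathcal C$, maximality provides $j$, $g\in\mathcal K_f$ and $g'\in\mathcal K_{f^j}$ with $f+g=f^j+g'=:f'$. Both $H_{f'}(g)$ and $H_{f'}(g')$ are at most $8\varepsilon$. Hence $H_{f^j}(g)\le64\varepsilon$ by (A.4), and $H_{f^j}(g'-g)\le130\varepsilon$. It follows that $f\in f^j+130\mathcal K_{f^j}$.

*Step 5: weights for one cell.* Fix $j$, and write $f^0=f^j$, $H=H_{f^0}$ and $\mathcal K=\mathcal K_{f^0}$. Let $U$ be uniform on $\mathcal K$ and $s_i=(EU_i^2)^{1/2}$. By (F3) and Jensen's inequality, $H(s)\le C_2EH(U)\le C_2\varepsilon$.

On $T$ define $\|g\|_*^2=\sum_ig_i^2/(|f_i^0|+s_i)$. Then $E\|U\|_*^2=H(s)$. By Markov's inequality, $\mathcal K'=\{g\in\mathcal K:\|g\|_*^2\le2C_2\varepsilon\}$ has at least half the volume of $\mathcal K$. By (A.2), at most $2\cdot261^p$ sets $h+\mathcal K'$ with $h\in130\mathcal K$ cover $130\mathcal K$. For each such $h$, put the weights

$$u_i=|f_i^0|+s_i+|h_i|$$

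on the list. If $f=f^0+h+g$ with $g\in\mathcal K'$, then $\big||f_i|-u_i\big|\le s_i+2|h_i|+|g_i|$. Also, $u_i=0$ implies $f_i=0$. Therefore

$$\chi:=\sum_i\frac{(|f_i|-u_i)^2}{u_i}\le3\{H(s)+4H(h)+\|g\|_*^2\}\le C\varepsilon.$$

Since $\sum_iu_i+\sum_if_i^2/u_i=2\|f\|_1+\chi$ and $\|f\|_1\ge1$, the arithmetic–geometric mean inequality gives $\rho(f,u)\le(1+\chi/2)^2\le1+C\varepsilon$. Multiplying the counts in Steps 1, 4 and 5 gives the stated list size. □

All the lower bounds use one construction. A *template* is a finite set of rows $(\mathbf x_i,y_i)$ whose covariate vectors have first component 1 and span $\mathbb R^p$.

**Lemma 4.** *Fix a template and $\boldsymbol\beta,\boldsymbol\theta\in\mathbb R^p$ with $y_i\ne\mathbf x_i^T\boldsymbol\beta$ for some $i$. Give site 1 the rows $(\mathbf x_i,\,y_i+\mathbf x_i^T\boldsymbol\theta)$, and site 2 the rows $(\mathbf x_i,\,-y_i+\mathbf x_i^T(\boldsymbol\theta+2\boldsymbol\beta))$. Give any other sites rows that satisfy $y=\mathbf x^T(\boldsymbol\theta+\boldsymbol\beta)$. Then the residuals at sites 1 and 2 are $\pm(y_i-\mathbf x_i^T\boldsymbol\beta)$, and for either criterion*

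$$R=\tfrac14(\sqrt{\rho_1}+\sqrt{\rho_2})^2\ge1+\tfrac14(\rho_1-1).\tag{A.9}$$

**Proof.** At $\boldsymbol\theta+\boldsymbol\beta$ the scores of sites 1 and 2 cancel, and all other scores vanish. Hence $\hat{\boldsymbol\beta}=\boldsymbol\theta+\boldsymbol\beta$ and $\lambda_1=\lambda_2=1/2$. Now use (A.1) and $\rho_k\ge1$. □

The data of site 1, and hence its list, do not depend on the *target* $\boldsymbol\beta$. We call $|f_1|/\|f_1\|_1$ the *oracle vector* of the target.

**Proof of Theorem 1.** The upper bound in (i) follows from Lemma 1 and (A.1). For (ii), apply Lemma 1 to $F_i=e_{ik}\boldsymbol\Gamma^{-1}\mathbf X_{ik}$. Its coordinates are linear combinations of the entries of $\mathbf X_{ik}\mathbf X_{ik}^T$ and $Y_{ik}\mathbf X_{ik}$, with coefficients that do not depend on $i$. These entries span a space of dimension at most $p(p+1)/2+p$.

For the lower bounds, fix $\eta\in(0,1)$. Suppose that a template has $N$ rows with the following property. For each $i$ there are a target $\boldsymbol\beta_i$ and covariates for the other sites under which the oracle vector puts mass at least $1-\eta$ on row $i$. Then $\rho_k\ge(1-\eta)^2/\pi_{ik}$ for $k=1,2$. By (A.9) and convexity,

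$$ER\ge\frac{2(1-\eta)^2}{\bar\pi_{i1}(\boldsymbol\theta)+\bar\pi_{i2}(\boldsymbol\theta+2\boldsymbol\beta_i)}.$$

Here $\bar\pi_{\cdot1}(\boldsymbol\theta)$ and $\bar\pi_{\cdot2}(\boldsymbol\theta)$ are the expected probability vectors of the two sites when their responses are $y_i+\mathbf x_i^T\boldsymbol\theta$ and $-y_i+\mathbf x_i^T\boldsymbol\theta$, respectively.

Sum the denominators over $i$ and average over $\boldsymbol\theta$ in a cube. As the cube grows, the fixed shifts $2\boldsymbol\beta_i$ have a vanishing effect, and the average tends to 2. So some denominator is at most $(2+\eta)/N$. If the property holds for every $\eta$, the worst-case ratio is therefore at least $N$.

For (i), take

$$\mathbf x_i=(1,i,\dots,i^{p-1})^T,\qquad y_i=i^p,\qquad i=1,\dots,p+1.\tag{A.10}$$

The linear relation $\sum_i\gamma_i\mathbf x_i=0$ is unique up to scale. It has every $\gamma_i\ne0$ and $\gamma^Ty\ne0$. The attainable residual vectors are exactly those with $\gamma^Te=\gamma^Ty$. Given any probability vector $q$, a nonzero multiple of $(\operatorname{sign}(\gamma_i)q_i/\|\mathbf x_i\|)_i$ satisfies this equation. Thus every $q$ is an oracle vector for (A.10), including each point mass. This proves (i).

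For (ii), let $\boldsymbol\delta_1,\dots,\boldsymbol\delta_p$ be the standard basis and ignore the intercept for the moment. Take the $p(p+3)/2$ rows

$$(\boldsymbol\delta_j,0),\qquad(\boldsymbol\delta_j,1),\qquad(\boldsymbol\delta_j-\boldsymbol\delta_l,0)\quad(j<l).$$

Consider the product $(y-\mathbf x^T\boldsymbol\beta)\,\boldsymbol\delta_j^T\mathbf x$ on these rows.

- If $\boldsymbol\beta=(1,\dots,1)^T$, it is nonzero only at $(\boldsymbol\delta_j,0)$.
- If $\boldsymbol\beta=\mathbf 0$, it is nonzero only at $(\boldsymbol\delta_j,1)$.
- If $\boldsymbol\beta=t\boldsymbol\delta_l$ with $l>j$, it equals $t$ at $(\boldsymbol\delta_j-\boldsymbol\delta_l,0)$, equals 1 at $(\boldsymbol\delta_j,1)$, and vanishes elsewhere.

Taking $t$ large, we can make any chosen row carry a share of the total absolute product that is arbitrarily close to one.

To restore the intercept, divide each row by $\ell(\mathbf x)=\sum_jjx_j\ne0$, and change coordinates so that $\ell$ becomes the first coordinate. The property just described is preserved, and $\boldsymbol\delta_j^T\mathbf x$ becomes a linear form $\boldsymbol\psi^T\mathbf x$.

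If $p\ge2$, then $\boldsymbol\psi$ is not a multiple of the first basis vector. So $\boldsymbol\psi^\perp$ has a basis of vectors with first component 1. Give each remaining site $m$ copies of this basis as covariates. As $m\to\infty$, the matrix $(n\boldsymbol\Gamma)^{-1}$ converges to a positive multiple of $\boldsymbol\psi\boldsymbol\psi^T$. The oracle vector therefore converges to the normalized absolute product. If $p=1$, the two coincide for any covariates at the other sites. This proves (ii). □

**Proof of Theorem 2.** Let $\varphi_j=2\pi j/N$. Use a template with three groups of rows:

- the $N$ rows $(\boldsymbol\delta_1+\boldsymbol\delta_2\cos\varphi_j,\ \sin\varphi_j)$;
- $N^2$ copies of $(\boldsymbol\delta_1,0)$;
- the rows $(\boldsymbol\delta_1+\boldsymbol\delta_l,0)$ for $3\le l\le p$.

Take $\boldsymbol\theta=\mathbf 0$ and the targets $s\boldsymbol\delta_2$, $s=1,\dots,2^{b+1}$. For each target, the vector $f=f_1$ is supported on the first group, and both $\|f\|_1$ and $\sum_if_i^2$ are of order $N$.

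After rescaling, the weights (3.1) on the first group are

$$u_j=\|\mathbf x_j\|\max(|a\sin\varphi_j-\alpha-\gamma\cos\varphi_j|,c'),$$

where $(a,\alpha,\gamma,c')$ is a unit vector. On the second group they equal $\max(|\alpha|,c')$.

Fix $A>1$. Suppose that for infinitely many $N$, one such weight vector has $\rho\le A$ for two distinct targets. Pass to a subsequence along which the two targets are fixed and the unit vectors converge.

Since $u_j\le2$ on the first group, $\sum f_i^2/u_i$ is at least of order $N$. Hence $\sum u_i=O(N)$, which forces $\alpha\to0$ and $c'\to0$. The limit then has $a^2+\gamma^2=1$, so $\sum u_i$ is at least of order $N$. This in turn gives $\sum f_i^2/u_i=O(N)$. By Fatou's lemma, both targets satisfy

$$\int_0^{2\pi}\frac{(\sin\varphi-s\cos\varphi)^2}{|a\sin\varphi-\gamma\cos\varphi|}\,d\varphi<\infty.$$

This requires $(a,\gamma)\propto(1,s)$, which cannot hold for two values of $s$.

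For large $N$, each list member therefore has $\rho\le A$ for at most one target. At least half the targets then have $\rho_1>A$, so some fixed target has $E\rho_1\ge A/2$. Since $A$ is arbitrary, (A.9) completes the proof. □

**Proof of Theorem 3.** *Upper bound.* Put $x=b/p$ and $\varepsilon=3C_1x4^{-x}$, where we may take $C_1\ge1$. There is an absolute constant $x_0\ge1$ such that $\varepsilon\le1$ for $x\ge x_0$. For such $x$ we have $\log(e/\varepsilon)\le3x$. So the list in Lemma 3 has at most $4^{xp/2}=2^b$ members, and (A.1) gives $R-1\le Cx4^{-x}$.

For $x<x_0$, Lemma 2 and (A.1) give $ER\le C(1+1/x)$. In this range that is at most a constant times $(1/x+x)4^{-x}$.

*Lower bound for small $b$.* Use the template (A.10) with $\boldsymbol\theta=\mathbf 0$, and put $D=p+1$ and $m=b+1$. Draw $I_1,\dots,I_m$ independently and uniformly from $\{1,\dots,D\}$. Choose a target whose oracle vector $q$ is their empirical distribution. Then

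$$\rho(q,\pi)\ge m^{-2}\sum_{j=1}^m1/\pi_{I_j}.$$

For a fixed $\pi$, fewer than $D/16$ indices have $\pi_i>16/D$. The probability that at least half the draws fall among them is at most $2^m16^{-m/2}=2^{-m}$. By a union bound, with probability at least $1/2$ every member of the list of site 1 has $\rho\ge D/(32m)$.

Hence some fixed target has $E\rho_1\ge D/(64m)\ge p/(128b)$. If $b\le p/256$, then (A.9) gives

$$ER-1\ge\frac p{1024\,b}.\tag{A.11}$$

*Lower bound for all $b$.* Put $\vartheta=2^{-(b+1)/p}<1$. The points of the unit sphere in $\mathbb R^{p+1}$ within angle $\vartheta$ of a given line have normalized measure at most $\sin^p\vartheta\le\vartheta^p$. So there are $2^{b+1}$ lines with pairwise angles at least $\vartheta$. After a rotation, each is spanned by a vector $(-\boldsymbol\beta^T,1)^T$. These $\boldsymbol\beta$ are the targets, and $\boldsymbol\theta=\mathbf 0$.

To generate a template, write $(\mathbf x,y)=\boldsymbol\zeta/\zeta_1$ for a point $\boldsymbol\zeta$ on the sphere. Draw $N$ points independently, with density proportional to the bounded function $|\zeta_1|/\|\mathbf x\|$. For the target with unit direction $v$, the size $|f_i|$ is proportional to $\|\mathbf x\||\langle\boldsymbol\zeta,v\rangle|/|\zeta_1|$. The density thus cancels the factor $\|\mathbf x\|/|\zeta_1|$.

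Let $q,q'$ be the oracle vectors of two targets at angle $t\in[\vartheta,\pi/2]$. By the law of large numbers, followed by integration in the plane of the two directions,

$$\sum_i(\sqrt{q_i}-\sqrt{q_i'})^2\ \longrightarrow\ h(t):=\frac14\int_0^{2\pi}\Big(\sqrt{|\sin\varphi|}-\sqrt{|\sin(\varphi+t)|}\Big)^2d\varphi$$

almost surely. If $t\le1/10$ and $t\le\varphi\le1/2$, the two sines differ by at least $t/2$ and are at most $2\varphi$. The integrand is then at least $t^2/(32\varphi)$, so $h(t)\ge t^2\log\{1/(2t)\}/128$. On $[1/10,\pi/2]$ the function $h$ is continuous and positive. Hence $h(t)\ge C^{-1}t^2\log(4/t)$ on $(0,\pi/2]$, and this lower bound increases with $t$.

We can therefore fix a finite template on which all pairs of targets satisfy

$$\|\sqrt q-\sqrt{q'}\|_2^2\ge\kappa:=C^{-1}(1+b/p)4^{-b/p}.$$

For any probability vector $\pi$,

$$\|\sqrt q-\sqrt\pi\|_2^2\le\sum_i\frac{(q_i-\pi_i)^2}{\pi_i}=\rho(q,\pi)-1.$$

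By the triangle inequality, each list member has $\rho-1<\kappa/4$ for at most one target. At least half the targets therefore have $\rho_1-1\ge\kappa/4$, and some fixed target has $E\rho_1-1\ge\kappa/8$. By (A.9),

$$ER-1\ge C^{-1}(1+b/p)4^{-b/p}.\tag{A.12}$$

Using (A.11) for $b\le p/256$ and (A.12) otherwise gives the lower bound in (3.2). □
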